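# Least squares cross-validation in kernel deconvolution: a sharp condition on the errors and Diophantine counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y=X+\varepsilon$, where the known characteristic function $\Phi$ of $\varepsilon$ has no real zero and is $O(|t|^{-\beta})$, $\beta>1$. The density of $X$ is estimated with a band-limited second-order kernel whose Fourier transform is smooth and unimodal. When $W(T)=\int_0^T|\Phi|^{-2}$ is doubling, we prove that cross-validation is almost surely asymptotically optimal, for all square integrable densities and all bandwidth grids in $[1/n,1]$, if and only if $W(T)-W(T-1)=o(W(T)/\log\log T)$. For the equal mixture of Laplace laws centred at $0$, $1$ and $\theta$, this optimality holds for $\theta=\sqrt2$, and fails for $\theta=e$ and for almost every $\theta$. It fails for triangular errors on $[0,1]$ with any irrational mode $\theta$. For almost every $\theta$ in both families, no data-driven bandwidth is optimal for all densities with two bounded derivatives.

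**Validation croisée en déconvolution : une condition exacte sur les erreurs et des contre-exemples diophantiens**

**Résumé.** Pour des noyaux réguliers d'ordre deux à spectre borné, nous caractérisons, parmi les lois d'erreur vérifiant des conditions de décroissance et de doublement, celles pour lesquelles la validation croisée est presque sûrement optimale. Nous donnons aussi des lois pour lesquelles aucun choix de fenêtre n'est optimal pour toutes les densités régulières.

## Version française abrégée

Notons $h$ la densité de l'erreur et $W(T)=\int_0^T|\Phi_h|^{-2}$. Sous les hypothèses (H.1)–(H.3) ci-dessous, la validation croisée est presque sûrement asymptotiquement optimale, pour toute densité de carré intégrable et toute grille de fenêtres, si et seulement si
$$W(T)-W(T-1)=o\big(W(T)/\log\log T\big).$$
Pour le mélange équipondéré de trois lois de Laplace centrées en $0$, $1$ et $\theta$, cette optimalité dépend de l'approximation rationnelle de $\theta$. Elle a lieu pour $\theta=\sqrt2$, mais pas pour $\theta=e$. Pour presque tout $\theta$, aucune règle de sélection n'est optimale pour toutes les densités ayant deux dérivées bornées.

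## 1. Introduction

Consider independent observations $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The variables $X$ and $\varepsilon$ are independent, with densities $f$ (unknown) and $h$ (known), so that $Y$ has density $g=f*h$. Write $\Phi_u(t)=\int e^{ity}u(y)\,dy$, and let $\Phi_n$ be the empirical characteristic function. For a kernel $K$ and a bandwidth $b>0$, the deconvolution estimator $f_b$ of Stefanski and Carroll [15] has Fourier transform $\Phi_K(bt)\Phi_n(t)/\Phi_h(t)$; see Fan [8] for its rates. Its loss is $ISE(b)=\int(f_b-f)^2$, and the cross-validation criterion is
$$CV(b)=\int f_b^2-\frac1\pi\int_{\mathbb R}\frac{\Phi_K(bt)}{|\Phi_h(t)|^2}\,\alpha_n(t)\,dt,\qquad \alpha_n=\frac{n|\Phi_n|^2-1}{n-1}.\tag{1}$$
Given a set $B_n$ of bandwidths, let $\hat b$ minimize $CV$ on $B_n$, and put
$$\rho_n=ISE(\hat b)\big/\min_{b\in B_n}ISE(b).\tag{2}$$

Youndjé and Wells [17] show that $\rho_n\to1$ almost surely for smooth $f$ and for finite sets $B_n$ near $n^{-1/(2\beta+5)}$. They credit the version in probability to Hesse [11]. Their introduction describes the restriction on the errors as $\Phi_h(t)=O(t^{-\beta})$, whereas their theorem assumes that $t^\beta\Phi_h(t)$ has a nonzero limit. This Note determines how much of the gap between these two hypotheses can be closed.

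The model for such optimality results is the theorem of Stone [16] for direct observations. In deconvolution, Comte, Rozenholc and Taupin [4] obtain oracle inequalities for penalized contrasts under regular two-sided bounds on $|\Phi_h|$. Hall and Meister [10] prove almost sure optimality of cross-validation for a ridge estimator, when $|\Phi_h|$ is comparable to a power or has periodic zeros of a prescribed form. For minimax theory in the presence of zeros, see [1]. In Gaussian sequence models, comparisons between the largest and the total variance enter the oracle inequalities of Cavalier, Golubev, Picard and Tsybakov [3]. Johnstone and Raimondo [12] showed that Diophantine approximation governs the minimax rates of periodic boxcar deconvolution. Hall and Marron [9] used testing arguments to bound how fast a data-driven bandwidth can approach the best one. We borrow from these last three ideas. To our knowledge, neither the exact condition below nor the failure of first-order optimality for all selectors under polynomially decaying errors was known.

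The obstruction comes from near zeros of $\Phi_h$. They can place a noticeable part of the variance in a frequency interval of length one, where the noise does not average out. Cross-validation then mistakes a large value of that noise for signal. Section 2 states the results, and the remaining sections prove them.

## 2. The optimality results

Put
$$w=|\Phi_h|^{-2},\qquad W(T)=\int_0^Tw,\qquad m(T)=\int_{T-1}^Tw .$$
We use the following assumptions.

- **(H.1)** $\Phi_h$ has no real zero, and $|\Phi_h(t)|\le C(1+|t|)^{-\beta}$ for some $\beta>1$.
- **(H.2)** $k=\Phi_K$ is even, of class $C^2$, and vanishes outside $[-1,1]$. Also $k(0)=1$, $k''(0)<0$, and $k'<0$ on $(0,1)$.
- **(H.3)** $W(2T)\le CW(T)$ for $T\ge1$.

A *grid* is a deterministic sequence of nonempty compact sets $B_n\subset[1/n,1]$. Let $b_n^*$ solve $nb^4=W(1/b)$, the equation that balances squared bias and variance. A grid is *fine* if $\operatorname{dist}(ub_n^*,B_n)=o(b_n^*)$ for every $u>0$. Since $b_n^*\ge n^{-1/5}$, the grid $\{1/n,2/n,\dots,1\}$ is always fine. We write $H^2$ for the Sobolev space defined by $f,f''\in L^2$.

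*Remark 1.* Assumption (H.2) holds for the usual choice $k(t)=(1-t^2)_+^3$, but it is more restrictive than the kernel assumptions of [17]. The error assumption of [17] implies (H.1), (H.3) and $m(T)/W(T)\sim(2\beta+1)/T$.

**THEOREM 2.1.** – *Assume* (H.1)–(H.3). *If*
$$\frac{m(T)}{W(T)}\,\log\log T\longrightarrow0\qquad(T\to\infty),\tag{3}$$
*then $\rho_n\to1$ a.s. for every density $f\in L^2$ and every grid. If* (3) *fails, then for every density $f\in H^2$ and every $\nu>0$ there is a grid of finite sets, eventually contained in $[n^{-\nu}b_n^*,n^\nu b_n^*]$, for which $\rho_n$ does not converge a.s. to $1$.*

Both cases occur in elementary families. For irrational $\theta$ and $\beta>1$, consider
$$\Phi_h(t)=\frac{1+e^{it}+e^{i\theta t}}{3(1+t^2)^{\beta/2}}.\tag{4}$$
This is a symmetrized gamma variable plus an independent uniform choice from $\{0,1,\theta\}$. For $\beta=2$ it is the equal mixture of three Laplace laws. Let $\|\cdot\|$ be the distance to the nearest integer, and put $d_q=\|q(1+\theta)/3\|$.

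**THEOREM 2.2.** – *Assume* (H.2), *and let $h$ be given by* (4), *with $\theta$ irrational and not a Liouville number. Then* (H.1) *holds, and $\rho_n\to1$ a.s. for every density $f\in L^2$ and every grid if and only if*
$$d_q\,\frac{q\log q}{\log\log q}\longrightarrow\infty\qquad(q\to\infty,\ 3\nmid q).\tag{5}$$
*Quadratic irrationals satisfy* (5). *In the other direction:*

(a) *For almost every $\theta$, every density $f\in H^2$ and every fine grid, $\rho_n$ does not converge to $1$ in probability.*

(b) *For $\theta=e$ and every density $f\in H^2$, almost sure convergence of $\rho_n$ to $1$ fails on every fine grid, although convergence in probability holds on some fine grid.*

**THEOREM 2.3.** – *Assume* (H.2), *and let $h$ be the triangular density on $[0,1]$ with irrational mode $\theta$. Then* (H.1) *holds with $\beta=2$. For every density $f\in H^2$ and every fine grid, $\rho_n$ does not converge to $1$ in probability.*

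For almost every $\theta$, the failure cannot be repaired by another selection rule.

**THEOREM 2.4.** – *Assume* (H.2). *Let $h$ be triangular on $[0,1]$ with a mode $\theta$ of irrationality exponent $2$, or be given by* (4) *with $\theta$ outside a certain null set. There exist $\eta,p_0>0$ with the following property. For every fine grid and every sequence of measurable selectors $\tilde b_n=\tilde b_n(Y_1,\dots,Y_n)>0$, there is a $C^2$ density $f$, with $f,f',f''$ bounded, such that*
$$\limsup_{n\to\infty}P\Big(ISE(\tilde b_n)>(1+\eta)\min_{b\in B_n}ISE(b)\Big)\ge p_0 .$$

*Remark 2.* Almost every number has irrationality exponent $2$, as do $e$ and all algebraic irrationals. For such $\theta$ in (4), Section 5 gives $b_n^*=n^{-1/(2\beta+5)+o(1)}$. Hence $n$ equally spaced points in the bandwidth interval of [17] form a fine grid. With $k(t)=(1-t^2)^3_+$ and, say, a normal $f$, the counterexamples of Theorem 2.2 then satisfy every assumption of [17] except the existence of the limit of $t^\beta\Phi_h(t)$.

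## 3. Proof of the first part of Theorem 2.1

### 3.1. Notation and identities

This subsection uses only (H.1) and (H.2). From now on, integrals in $t$ are over $(0,\infty)$ unless limits are shown. Put
$$k_b(t)=k(bt),\qquad Z=\sqrt n\,(\Phi_n-\Phi_g),\qquad \bar m(T)=\max_{1\le s\le T}m(s).$$
Let $\langle z,z'\rangle_T=\operatorname{Re}\int_0^Tz\overline{z'}w$, with associated norm $\|\cdot\|_T$. Define
$$A(b)=\int(1-k_b)^2|\Phi_f|^2,\qquad V(b)=\int k_b^2w,\qquad M(b)=nA(b)+V(b),$$
$$\Lambda(b,b')=\sqrt n\,\langle Z,k_b(1-k_{b'})\Phi_g\rangle_{1/b}.$$

By (H.2), $1-k(u)\asymp\min(u^2,1)$ and $|uk'(u)|\le C(1-k(u))$. The function $A$ is nondecreasing, and $A(b)\ge cb^4$ for $b\le1$. If $f\in H^2$, then $A(b)\sim Rb^4$ as $b\to0$, where $R=\frac14k''(0)^2\int t^4|\Phi_f|^2$.

Parseval's identity gives
$$\pi n\,ISE(b)=nA(b)+\int k_b^2w|Z|^2-2\Lambda(b,b).\tag{6}$$
Let $\Theta=\pi n(ISE-CV)$. We have
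$$n\big(\alpha_n-\operatorname{Re}\Phi_n\overline{\Phi_g}\big)=|Z|^2-1+\sqrt n\operatorname{Re}Z\overline{\Phi_g}+\alpha_n$$
and $k_b-k_{b'}=k_b(1-k_{b'})-k_{b'}(1-k_b)$. Therefore
$$\tfrac12\{\Theta(b)-\Theta(b')\}=\int(k_b-k_{b'})w(|Z|^2-1)+\Lambda(b,b')-\Lambda(b',b)+\Psi(b)-\Psi(b'),\tag{7}$$
where $\Psi(b)=\int k_bw\alpha_n$. Since $w|\Phi_g|^2=|\Phi_f|^2$,
$$|\Psi(b)|\le C+Cn^{-1}\{W(1/b)+\|Z\|_{1/b}^2\}.$$
For $\phi\in\{k,k^2\}$ and locally integrable $\chi$, we shall use the averaging formula
$$\int\phi(bt)\chi(t)\,dt=\int_0^1(-\phi'(s))\Big(\int_0^{s/b}\chi\Big)ds.\tag{8}$$

Finally, if $Y$ has a density bounded by $2g$ and $T\ge1$, then
$$E\Big|\int_0^Te^{itY}\overline{z(t)}\,w(t)\,dt\Big|^2\le C\,\bar m(T)\,\|z\|_T^2,\tag{9}$$
with $C$ depending only on $h$. Indeed, the left side is at most $2\iint|\Phi_h(s-t)|\,|zw|(s)\,|zw|(t)\,ds\,dt$. Cut $[0,T]$ into consecutive unit intervals $I$, the last one possibly shorter. As $\beta>1$, the double integral is at most $C\sum_I(\int_I|z|w)^2$, and Cauchy–Schwarz gives (9).

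### 3.2. Uniform approximation

Assume (H.3) and (3). Then $V(b)\asymp W(1/b)$ for $b\le1$, and $W$ grows at most polynomially. Since $w\ge1$,
$$M(b)\ge c(nb^4+1/b)\ge cn^{1/5}.$$
Choose $\omega\in(0,1)$ with $W(T^\omega)=O(T^{1/6})$. Splitting the maximum in $\bar m(T)$ at $T^\omega$ shows that (3) also holds with $\bar m$ in place of $m$.

**LEMMA 3.1.** – *Almost surely, $\|Z\|_T^2\sim W(T)$ uniformly for $n^\omega\le T\le2n$, and $\Lambda(b,b')=o(M(b)+M(b'))$ uniformly for $b,b'\in[1/n,1]$.*

*Proof.* We use the following form of Talagrand's inequality [13]. Let $\xi_j$ be i.i.d. centred vectors in a separable real Hilbert space, with $\|\xi_j\|\le L$ and $E\langle\xi_j,z\rangle^2\le\sigma^2$ for all unit vectors $z$. Their partial sums $\Xi_i$ satisfy, for $x>0$,
$$P\Big(\big|\|\Xi_i\|-E\|\Xi_i\|\big|>C\sqrt{(i\sigma^2+L\,E\|\Xi_i\|)x}+CLx\Big)\le2e^{-x}.\tag{10}$$

Take $\xi_j(t)=e^{itY_j}-\Phi_g(t)$ with the norm $\|\cdot\|_T$, and write $W=W(T)$. Then $L=2\sqrt W$, $\sigma^2=C\bar m(T)$ by (9), and $E\|\Xi_i\|_T^2=i(W-O(1))$.

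Let $N\to\infty$, with $i\le2N$ and $N^\omega\le T\le4N$. Integrating (10) gives $\operatorname{Var}\|\Xi_i\|_T=o(NW)$, hence $E\|\Xi_i\|_T=\sqrt{iW}+o(\sqrt{NW})$. For $x=4\log\log N$, the threshold in (10) is $o(\sqrt{NW})$, by (3). Apply (10) also to the real variables $\langle\xi_j,z\rangle_T$, where $\|z\|_T=1$. For fixed $\delta\in(0,1/2)$ and large $N$, we obtain
$$P\Big(\big|\|\Xi_i\|_T-\sqrt{iW}\big|+|\langle\Xi_i,z\rangle_T|>\delta\sqrt{NW}\Big)\le4(\log N)^{-4}.$$

Etemadi's inequality [7] states that $P(\max_{i\le l}\|\Xi_i\|>3y)\le3\max_{i\le l}P(\|\Xi_i\|>y)$. Apply it to the increments after time $N$, with $l=\lfloor\delta^2N\rfloor$ and $y=2\delta\sqrt{NW}$. Outside an event of probability $O((\log N)^{-4})$, we get
$$\big|\|Z\|_T-\sqrt W\big|+|\langle Z,z\rangle_T|\le C\delta\sqrt W\qquad\text{for all }N\le n\le(1+\delta^2)N.\tag{11}$$

We impose (11) in two families of cases.

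- The point $T$ runs through $O(\log N)$ values that divide $[N^\omega,4N]$ into intervals on which $W$ varies by a factor at most $1+\delta$.
- We take $T=1/b$ and $z$ proportional to $k_b(1-k_{b'})\Phi_g$, where $b,b'\in[1/(4N),1]$ are powers of $1+\delta$ and $b\le N^{-\omega}$.

There are $O(\log^2N)$ cases. Let $N$ run through the integer parts of the powers of $1+\delta^2/2$. By Borel–Cantelli, almost surely all cases hold for large $N$. The first assertion follows because $\|Z\|_T$ is monotone in $T$.

Next, $\|k_b(1-k_{b'})\Phi_g\|_{1/b}^2\le A(b')$. Rounding $b$ and $b'$ down to powers of $1+\delta$ changes this function by at most $C\delta\sqrt{A(b')}$ in norm, by the bounds on $k$. For $b\le n^{-\omega}$, the bound (11), Cauchy–Schwarz and the first assertion thus give
$$|\Lambda(b,b')|\le C\delta\sqrt{nA(b')W(1/b)}\le C\delta\{M(b)+M(b')\}.$$
For $b>n^{-\omega}$, use $|\Lambda(b,b')|\le\sqrt{nA(b')}\,\|Z\|_{n^\omega}$ and $\|Z\|^2_{n^\omega}=O(n^{1/6})=o(M(b))$. Finally let $\delta\to0$. ∎

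The lemma gives $\big|\|Z\|_T^2-W(T)\big|\le o(W(T))+O(n^{1/6})$ uniformly for $T\le n$. By (6)–(8), almost surely and uniformly on $[1/n,1]$,
$$\pi n\,ISE(b)\sim M(b),\qquad\Theta(b)-\Theta(b')=o(M(b)+M(b')).$$
If $b_0$ minimizes $ISE$ on $B_n$, then
$$0\le\pi n\{ISE(\hat b)-ISE(b_0)\}\le\Theta(\hat b)-\Theta(b_0).$$
Hence $\rho_n\to1$ a.s.

## 4. Proof of the second part of Theorem 2.1

In this section $f\in H^2$, and (H.3) is assumed only where stated. We change the law of the sample so that $Z$ acquires a large mean near one frequency $\tau$.

### 4.1. Two incompatible curves

Consider sequences $\tau\to\infty$, $n\to\infty$ and $S\asymp W(\tau)$, whose common index is omitted. Let $Q$ be a law under which the $Y_i$ are independent with densities $g_i$, where $\max_i\sup|g_i/g-1|\to0$. The process $Z$ is still centred at $\Phi_g$; put $\mu=E_QZ$. Assume:

- **(T.1)** $\limsup W(s\tau)/S\le C_s<\infty$ for every $s\ge1$.
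- **(T.2)** $\|\mu\|_{2\tau}^2=S$, and $\sup\{|\mu(t)|:t\ge0,\ |t-\tau|\ge\sqrt\tau\}\to0$.

Define
$$F(b)=M(b)/S+k(b\tau)^2,\qquad G(b)=M(b)/S+(1-k(b\tau))^2 .$$

**LEMMA 4.1.** – *Let $\lambda\ge2$ and $\gamma\ge\limsup\bar m(\lambda\tau)/S$. Let $b^\circ\in[1/\tau,1]$ satisfy $n(b^\circ)^4=O(S)$, and put $\mathcal I=[1/(\lambda\tau),1/\tau]\cup\{b^\circ\}$. For some random variable $c_*$ not depending on $b$, the three differences*
$$\frac{\pi n\,ISE(b)}S-F(b),\qquad\frac{\pi n\,CV(b)}S-c_*-G(b),\qquad\frac1S\int k_b^2w(|Z|^2-1)-k(b\tau)^2$$
*are bounded in absolute value on $\mathcal I$ by $\zeta+o_Q(1)$. Here $\limsup E_Q\zeta\le C\lambda\sqrt{\gamma(1+C_\lambda)}$, and $C$ depends only on $h$ and $K$.*

*Proof.* Let $\xi_i=e^{itY_i}-\Phi_{g_i}$ and $T\le\lambda\tau$. Then
$$\|Z\|_T^2-\|\mu\|_T^2=\frac1n\sum_i\|\xi_i\|_T^2+\frac1n\sum_{i\ne l}\langle\xi_i,\xi_l\rangle_T+2\langle Z-\mu,\mu\rangle_T .$$
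Since $|\Phi_{g_i}|\le|\Phi_g|+o(1)$, the first term has mean $W(T)+o(S)$. Its variance is $O(S^2/n)$. The other two terms are centred. By (9), their variances are at most $C\bar m(\lambda\tau)W(\lambda\tau)$ and $C\bar m(\lambda\tau)\|\mu\|_{\lambda\tau}^2$, and $\|\mu\|_{\lambda\tau}^2\sim S$. Thus
$$\Delta(T)=S^{-1}\int_0^Tw\,(|Z|^2-1-|\mu|^2)$$
satisfies $E_Q|\Delta(T)|\le C\sqrt{\gamma(1+C_\lambda)}+o(1)$, uniformly in $T\le\lambda\tau$.

For $\phi\in\{k,k^2\}$, (T.1) and (T.2) give $S^{-1}\int\phi(bt)w|\mu|^2=\phi(b\tau)+o(1)$ uniformly on $\mathcal I$. By (8), uniformly on $\mathcal I$,
$$\Big|\frac1S\int\phi(bt)w(|Z|^2-1)-\phi(b\tau)\Big|\le\frac C\tau\int_0^{\lambda\tau}|\Delta|+Cb^\circ\int_0^{1/b^\circ}|\Delta|+o(1).$$
Take for $\zeta$ a fixed multiple of the sum of the two random terms.

For $b,b'\in\mathcal I$ and fixed $L$, Cauchy–Schwarz gives
$$|\Lambda(b,b')|\le C\sqrt n\,b'^2\Big\{\|Z\|_L\Big(\int t^4|\Phi_f|^2\Big)^{1/2}+\|Z\|_{\lambda\tau}\Big(\int_L^\infty t^4|\Phi_f|^2\Big)^{1/2}\Big\}.$$
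Here $\sqrt n\,b'^2=O(\sqrt S)$, $\|Z\|_L=O_Q(1)$ and $\|Z\|_{\lambda\tau}=O_Q(\sqrt S)$. Letting $L\to\infty$ shows that $\Lambda=o_Q(S)$ uniformly. Also $\Psi=o_Q(S)$. The lemma follows from (6), (7) with $b'=1/\tau$, and the identity $G=F-2k(b\tau)+1$. ∎

**LEMMA 4.2.** – *There are positive constants $a,\lambda,\eta,\delta$, depending only on $K$ and $(C_s)$, with the following property. Suppose that the grid is fine, $n\sim a\tau^4S/R$ and $b^\circ=1/\tau$. For large $\tau$, suppose that the first and third differences in Lemma 4.1 are bounded by $\delta$ on $\mathcal I$. Let $\widetilde G$ be any function on $(0,\infty)$ with $|\widetilde G-G|\le\delta$ on $\mathcal I$. Then every $b>0$ satisfies*
$$ISE(b)>(1+\eta)\min_{B_n}ISE\qquad\text{or}\qquad\widetilde G(b)>\eta+\inf_{B_n}\widetilde G .$$

*Proof.* Write $b=u/\tau$, and put
$$\mathcal E(u)=\frac{\pi n\,ISE(b)}S,\qquad\mathcal N(u)=\frac1S\int k_b^2w|Z|^2,\qquad\mathcal A(u)=\frac{nA(b)}S,\qquad v(u)=\frac{V(b)}S.$$
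The functions $\mathcal N$ and $v$ are nonincreasing. The function $\mathcal A$ is nondecreasing and tends to $au^4$ locally uniformly. The triangle inequality gives $\sqrt{\mathcal E}\ge|\sqrt{\mathcal N}-\sqrt{\mathcal A}|$. On compact subsets of $(0,\infty)$, $F$ and $G$ differ by $o(1)$ from
$$F_0(u)=au^4+v(u)+k(u)^2,\qquad G_0(u)=au^4+v(u)+(1-k(u))^2 .$$
For $i\le2$ we have $|v^{(i)}(u)|\le Cu^{-i}W(\tau/u)/S$. So $F_0$ and $G_0$ are bounded in $C^2$ on compact subsets of $(0,1]$. All bounds and margins below depend only on $K$ and $(C_s)$.

*Large $u$.* Put $c_0=C_2+2$ and $a=100c_0$. For $u\ge3/4$ and $\delta\le1/2$,
$$\sqrt{\mathcal E(u)}\ge\tfrac9{16}\sqrt a-\sqrt{c_0}-o(1),\qquad\sqrt{F_0(1/2)}\le\tfrac14\sqrt a+\sqrt{c_0}.$$
Hence $\sqrt{\mathcal E(u)}\ge\sqrt{F_0(1/2)}+1$ for large $\tau$.

*Small $u$.* Since $k''(0)<0$, there is $u_1\in(0,1/2)$ with $au_1^4+k(u_1)^2<1$. Let $u_0<u_1$ and $\lambda=2/u_0$. For $u\le u_0$,
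$$\sqrt{\mathcal E(u)}\ge\sqrt{v(u_1)+k(u_0)^2-\delta}-\sqrt a\,u_0^2-o(1).$$
As $v(u_1)$ is bounded, this exceeds $\sqrt{F_0(u_1)}$ by a fixed margin once $u_0$ and $\delta$ are small enough.

*Intermediate $u$.* On $[u_0,3/4]$ we have $G_0'-F_0'=-2k'\ge c>0$. So at each such $u$, one of the two derivatives is at least $c/2$ in absolute value. By the $C^2$ bounds, there is $u'\in[u_0/2,1]$ with $F_0(u')\le F_0(u)-c'$ or $G_0(u')\le G_0(u)-c'$, for a fixed $c'>0$.

Finally, $n\asymp\tau^4W(\tau)$ and the monotonicity of $W$ give $b_n^*\asymp1/\tau$. Thus $\tau B_n$ becomes dense in $[u_0/2,1]$, and the comparison points $1/2$, $u_1$, $u'$ can be replaced by grid points at a cost $o(1)$. Since $F_0$ is bounded on $[u_0/2,1]$, the claim follows for small $\delta$ and $\eta$. ∎

Apply Lemma 4.2 with $\widetilde G=\pi n\,CV/S-c_*$, and use Markov's inequality in Lemma 4.1. We obtain $\gamma>0$, depending only on $h$, $K$ and $(C_s)$, such that, on a fine grid and for $n\sim a\tau^4S/R$,
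$$\limsup\bar m(\lambda\tau)/S\le\gamma\quad\Longrightarrow\quad Q(\rho_n>1+\eta)\ge3/4\ \text{ eventually}.\tag{12}$$

### 4.2. The change of measure

Let $T\to\infty$ along a sequence for which $D=W(T)/m(T)\le\log T$. Fix the reciprocal $r$ of a positive integer such that $\operatorname{Re}\Phi_g\ge1/2$ on $[-r,r]$. Choose $\tau\in[T-1,T]$ with $\int_{\tau-r}^\tau w\ge r\,m(T)$. Then $W(\tau)\asymp W(T)$.

For even $n\ge T$, let $Q$ leave the first $n/2$ observations unchanged and give the others the density
$$g(y)\big\{1+\sqrt{x/n}\,(\cos\tau y-\operatorname{Re}\Phi_g(\tau))\big\}.$$
Then
$$\mu(t)=\tfrac14\sqrt x\,\big\{\Phi_g(t-\tau)+\Phi_g(t+\tau)-2\Phi_g(t)\operatorname{Re}\Phi_g(\tau)\big\}.$$
For large $T$, we have $|\mu|\ge\sqrt x/10$ on $[\tau-r,\tau]$, and $|\mu(t)|\le C\sqrt x\,(1+|t-\tau|)^{-\beta}$ for $t\ge0$.

Given a constant $\kappa>0$, put $S=\kappa W(T)$ and choose $x$ so that $\|\mu\|_{2\tau}^2=S$. Then
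$$x\le100\kappa D/r.\tag{13}$$
In particular $x/n\to0$, and (T.2) holds. The likelihood ratio has second moment at most $e^x$ under $P$, also conditionally on the first $n/2$ observations. By Cauchy–Schwarz,
$$P(E)\ge e^{-x}Q(E)^2\tag{14}$$
for every event $E$, and the same holds conditionally on any of those observations.

We record a consequence. Let $(n_j,x_j,Q_j)$ be such constructions, with $n_{j+1}\ge2n_j$, and let $E_j$ be events determined by $Y_1,\dots,Y_{n_j}$. Then
$$Q_j(E_j)\ge\tfrac34\ \text{ and }\ \sum_je^{-x_j}=\infty\quad\Longrightarrow\quad P(E_j\text{ infinitely often})\ge\tfrac12.\tag{15}$$
To see this, let $\mathcal F_j=\sigma(Y_1,\dots,Y_{n_j})$ and $E_j'=\{Q_j(E_j\mid\mathcal F_{j-1})\ge1/2\}$. We have $P(E_j')=Q_j(E_j')\ge1/2$, and $P(E_j\mid\mathcal F_{j-1})\ge e^{-x_j}/4$ on $E_j'$. The sum $\sum e^{-x_j}1_{E_j'}$ cannot be bounded on an event of probability greater than $1/2$, as one sees by integrating over that event. So it diverges with probability at least $1/2$, and Lévy's conditional Borel–Cantelli lemma gives (15).

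**PROPOSITION 4.3.** – *Assume* (H.1) *and* (H.2). *Let $f\in H^2$, let the grid be fine, and let $T_j\to\infty$.*

(i) *If $W(sT_j)=O(m(T_j))$ for every $s\ge1$, then $\rho_n$ does not tend to $1$ in probability.*

(ii) *Suppose that* (H.3) *holds, $m=o(W)$, $T_{j+1}\ge2T_j$, and $\sum_j\exp\{-cW(T_j)/m(T_j)\}=\infty$ for some $c>0$. Then $P(\limsup\rho_n>1)\ge1/2$.*

*Proof.* In both cases take even $n\sim a\tau^4S/R$.

(i) The constants $C_s=\limsup W(sT_j)/W(T_j)$ serve in (T.1) for every $\kappa\ge1$. Choose $\kappa\ge\max(1,C_\lambda/\gamma)$. Then (12) applies, $x$ is bounded by (13), and (14) concludes the proof.

(ii) Discard the indices with $D>\log T_j$, whose contribution to the series is finite. Take $\kappa=cr/100$, so that $x\le cD$. Assumption (H.3) gives (T.1), and $\bar m(\lambda\tau)/S\to0$. Moreover $n_{j+1}\ge2n_j$ eventually. Now apply (12) and (15). ∎

### 4.3. End of the proof

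Assume (H.3), and suppose that (3) fails. If $m\ne o(W)$, Proposition 4.3(i) applies to any fine grid, and such a grid can be chosen finite and inside the stated interval.

Otherwise $m=o(W)$, and there is a sequence $T\to\infty$ with $D\le C\log\log T$. Choose $\kappa$ so small that $x\le\frac12\log\log T$. Fix $0<\delta<\min(\nu,1)$. For each $T$ in the sequence, use every power of two $n$ in
$$[\,T^{4-2\delta}W(T),\ T^{4-\delta}W(T)\,].$$
We thin the sequence so that these ranges are disjoint. Each range contains at least $c\log T$ values of $n$, so the sum of $e^{-x}$ over all these sample sizes diverges.

Put $b_1=1/(2\tau)$. Then
$$V(b_1)-V(2/\tau)\ge k(1/2)^2r\,m(T)\ge\frac{cW(T)}{\log\log T},\qquad nA(2/\tau)=O(T^{-\delta}W(T)).$$
Hence $M(2/\tau)<M(b_1)=O(S)$, while $M(1)/S\to\infty$. There is therefore $b_2\in(2/\tau,1)$ with $M(b_2)=M(b_1)$, and it satisfies $nb_2^4=O(S)$.

Set $B_n=\{b_1,b_2\}$ for these $n$, and $B_n=\{b_n^*\}$ for the others. All three of $b_1$, $b_2$, $b_n^*$ lie between $c/T$ and $CT^{\delta/2-1}$, so the grid is in the required interval. We have
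$$F(b_1)-F(b_2)=k(1/2)^2>0,\qquad G(b_1)-G(b_2)=(1-k(1/2))^2-1<0,\qquad F(b_2)=O(1).$$
Apply Lemma 4.1 with $\lambda=2$, $\gamma=0$ and $b^\circ=b_2$. With $Q$-probability tending to one, cross-validation chooses $b_1$ and $\rho_n>1+\eta$, for a fixed $\eta>0$. Now (15) completes the proof of Theorem 2.1. ∎

## 5. Proofs of Theorems 2.2 and 2.3

For an irrational $\vartheta$ with convergents $p_l/q_l$, we use two standard facts. First, $1/(2q_{l+1})<\|q_l\vartheta\|<1/q_{l+1}$. Second, $\|q\vartheta\|\ge\|q_l\vartheta\|$ for $1\le q<q_{l+1}$. Constants may depend on $\theta$ and $\beta$.

### 5.1. The mixture

Put $\vartheta=(1+\theta)/3$, $t_q=2\pi q/3$ and $\Pi(t)=1+e^{it}+e^{i\theta t}$.

The zeros of $(y,y')\mapsto1+e^{iy}+e^{iy'}$ are the points $\frac{2\pi}3(q,3p-q)$ with $p,q\in\mathbb Z$ and $3\nmid q$. The differential is invertible at each of them. By periodicity, the modulus of this function is comparable to the distance to its zero set. The difference between $(t,\theta t)$ and such a zero is
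$$\big(t-t_q,\ \theta(t-t_q)+2\pi(q\vartheta-p)\big).$$
Hence
$$|\Pi(t)|^2\asymp\min_{3\nmid q}\{(t-t_q)^2+d_q^2\}.\tag{16}$$

This proves (H.1). In the rest of this subsection, sums and maxima over $q$ are restricted to $q\ge1$ with $3\nmid q$. Integrating (16), we find, for large $q$ and $T$,
$$m(t_q)\asymp\frac{q^{2\beta}}{d_q},\qquad m(T)\le CT^{2\beta}\Big(1+\max_{|t_q-T|\le2}\frac1{d_q}\Big),\tag{17}$$
$$cT^{2\beta}\sum_{T/8<q\le T/4}\frac1{d_q}\le W(T)\le CT^{2\beta}\sum_{q\le T}\frac1{d_q}.\tag{18}$$

As $\theta$ is not Liouville, the first $N$ multiples of $3\vartheta$ modulo one have discrepancy $O(N^{-c})$ for some $c>0$ [14, Ch. 2, Theorem 3.2]. So for $T^{-c/2}\le s\le1/2$, at least $c'sT$ integers $q\equiv1\pmod3$ in $(T/8,T/4]$ have $d_q\le s$. Integrating this count against $s^{-2}ds$ gives
$$W(T)\ge cT^{2\beta+1}\log T.\tag{19}$$

For an upper bound, let $q_l\le N<q_{l+1}$. Then
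$$\sum_{q\le N}\frac1{d_q}\le CN\log N+1_{\{3\nmid q_l\}}\frac{1+\log(N/q_l)}{d_{q_l}}.\tag{20}$$
This is a variant of classical estimates of Behnke and Kruse (see [2]), and we recall the argument.

- If $q_{l+1}\le2N$, the points $q\vartheta$, $0\le q\le N$, are $1/(4N)$-separated modulo one. The sum is then $O(N\log N)$.
- If $q_{l+1}>2N$ and $q_l\nmid q$, then $d_q\ge\frac12\|qp_l/q_l\|$. These terms contribute $O(N\log N)$. The multiples $q=iq_l$ have $d_q=id_{q_l}$, and they do not occur when $3\mid q_l$.

In particular, (18)–(20) give $W(T)=T^{2\beta+1+o(1)}$ when $\theta$ has irrationality exponent $2$, as used in Remark 2. We now distinguish two cases.

*Case 1: $\liminf_{3\nmid q}d_q\,q\log q>0$.* By (18)–(20), $W(T)\asymp T^{2\beta+1}\log T$. So (H.3) holds, and (17) shows that (3) is equivalent to (5). Theorem 2.1 applies.

*Case 2: $\liminf_{3\nmid q}d_q\,q\log q=0$.* Then (5) fails. By Legendre's theorem, a fraction within $1/(2q^2)$ of $\vartheta$ with denominator $q$ reduces to a convergent. So the lower limit is attained along convergent denominators $q_l$ with $3\nmid q_l$. Along them $q_{l+1}/q_l\to\infty$, and (17), (18), (20) give
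$$W(st_{q_l})=O(m(t_{q_l}))\qquad\text{for every }s\ge1.\tag{21}$$
Proposition 4.3(i) shows that optimality in probability fails on every fine grid.

This proves the equivalence in Theorem 2.2. For quadratic $\theta$ we have $d_q\ge c/q$, so (5) holds.

*Proof of (a).* Let $\varphi$ be Euler's function. The theorem of Duffin and Schaeffer [6] states that $\|q\vartheta\|<\psi(q)$ infinitely often for almost every $\vartheta$, provided that $\sum\psi(q)=\infty$ and the partial sums of $\psi(q)\varphi(q)/q$ are at least a fixed positive multiple of those of $\psi(q)$. Take $\psi(q)=1/(q\log q\log\log q)$ for large $q$ with $3\nmid q$, and $\psi(q)=0$ otherwise. The second condition follows by partial summation, since $\varphi(q)/q$ has a positive mean over the integers prime to $3$. Thus almost every $\theta$ falls in Case 2.

*Proof of (b).* The expansion $e=[2;1,2,1,1,4,1,1,6,\dots]$ gives $\|qe\|\ge c\log\log q/(q\log q)$ for large $q$; see Davis [5]. Since $d_q\ge\|qe\|/3$, we are in Case 1, and $m=o(W)$ by (17).

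Let $y_j/z_j=3/1,\ 19/7,\ 193/71,\dots$ be the convergent preceding the partial quotient $2j$. Then $|z_je-y_j|\le1/(2jz_j)$. Both sequences obey the recurrence
$$s_{j+1}=(4j+2)s_j+s_{j-1},$$
so $\log z_j=O(j\log j)$. Modulo $3$ this recurrence is invertible and has periodic coefficients, so its solutions are purely periodic. As $3\mid193+71$, we have $3\mid y_j+z_j$ along an arithmetic progression of indices $j$.

For these $j$, coprimality gives $3\nmid z_j$, and $d_{z_j}\le1/(6jz_j)$. Hence $T_j=t_{z_j}$ satisfies
$$W(T_j)/m(T_j)\le C\,d_{z_j}z_j\log z_j\le C\log j.$$
The series in Proposition 4.3(ii) therefore diverges for small $c$, and almost sure optimality fails on every fine grid.

For convergence in probability, fix $L\ge2$. Take $\tau=1/(Lb_n^*)$, $\lambda=L^2$, $b^\circ=1/\tau$ and $S=W(\tau)$. The proof of Lemma 4.1 applies to $Q=P$ and $\mu=0$, with $\gamma=0$ and $F=G=M/S$. On $\mathcal I=[b_n^*/L,Lb_n^*]$ we have $M\ge cS$, so $\rho_n\to1$ in probability for $B_n=\mathcal I$. By a diagonal argument this remains true when $L=L_n\to\infty$ slowly enough, and the resulting grid is fine. ∎

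### 5.2. The triangular density

Here
$$\Phi_h(t)=-\frac{2\Pi(t)}{\theta(1-\theta)t^2},\qquad\Pi(t)=1-\theta+\theta e^{it}-e^{i\theta t}.$$
Write $t=2\pi q+s$ with $|s|\le\pi$. Then $|\Pi(t)|=|\chi(s)-e^{2\pi iq\theta}|$, where $\chi(s)=(1-\theta)e^{-i\theta s}+\theta e^{i(1-\theta)s}$. We have $|\chi(s)-1|\le s^2$ and $|\chi(s)|^2=1-4\theta(1-\theta)\sin^2(s/2)$. Consequently
$$\max(cs^2,\ 4\|q\theta\|-s^2)\le|\Pi(t)|\le s^2+2\pi\|q\theta\|,$$
that is,
$$|\Pi(2\pi q+s)|\asymp s^2+\|q\theta\|.\tag{22}$$

This proves (H.1), and gives $m(2\pi q)\asymp q^4\|q\theta\|^{-3/2}$. Let $d(N)=\min_{1\le q\le N}\|q\theta\|$. The points $q\theta$, $0\le q\le N$, are $d(N)$-separated modulo one. So, for integers $N\ge1$,
$$W(2\pi N)\le CN^4\sum_{i\ge1}(i\,d(N))^{-3/2}\le CN^4d(N)^{-3/2}.$$

There is a sequence of convergent denominators $q$ of $\theta$ with $d(sq)\ge c_s\|q\theta\|$ for every $s\ge1$. If the partial quotients are bounded, take all of them. Otherwise take denominators $q_l$ with $q_{l+1}/q_l\to\infty$. Along this sequence,
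$$W(2\pi sq)=O(m(2\pi q))\qquad\text{for every }s\ge1.\tag{23}$$
Proposition 4.3(i) now proves Theorem 2.3. ∎

## 6. Proof of Theorem 2.4

We show that the change of measure can be produced by another density $\tilde f$, whose integrated squared error follows the curve $G$.

*Choice of frequencies.* For the mixture, take $\theta$ of irrationality exponent $2$ and in Case 2; almost every $\theta$ qualifies. Let $\tau$ run through the frequencies $t_{q_l}$ of (21), or $2\pi q$ of (23). Let $d$ be the corresponding $d_{q_l}$ or $\|q\theta\|$. Then $d=\tau^{-1+o(1)}$, and there are constants $C_s$ depending only on $h$ such that $W(s\tau)\le C_sm(\tau)$.

On $J=[\tau-2,\tau+2]$, write $1/\Phi_h=\varrho/\Pi$. Here $|\varrho|\asymp\tau^\beta$, the first two derivatives of $\varrho$ are $O(\tau^\beta)$, and $\Pi,\Pi',\Pi''$ are bounded. Put $I_i=\int_J|\Pi|^{-i}$. On $J$, (16) gives $|\Pi|\asymp|t-\tau|+d$ for the mixture, and (22) gives $|\Pi|\asymp(t-\tau)^2+d$ for the triangle. In both cases
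$$\frac{I_1+\tau^{-2}I_3}{\sqrt{I_2}}=O\big(d^{1/4}+\tau^{-2}d^{-7/4}\big)\longrightarrow0.\tag{24}$$

*The perturbation.* For $C^2$ functions put
$$\|u\|_*=\sup(1+y^2)|u(y)|+\sup|u'|+\sup|u''|.$$
Let $\mathcal D_0$ be the set of densities $f\in H^2\cap C^2$ with $\|f\|_*<\infty$ and $\inf(1+y^2)f(y)>1/(2\pi)$. It contains the Cauchy density. Its closure $\mathcal D$ under $\|\cdot\|_*$ is a complete metric space of $C^2$ densities.

Fix $f\in\mathcal D_0$. Then $g(y)\ge c/(1+y^2)$, with $c$ depending only on $h$. Choose a real even Schwartz function $u$ with $1_{[-1,1]}\le\Phi_u\le1_{[-2,2]}$, and set
$$\tilde g(y)=g(y)+2\sqrt{x/n}\,u(y)\cos\tau y .$$
Let $Q$ be the law of an i.i.d. sample from $\tilde g$. Then $\mu(t)=\sqrt x\,\Phi_u(t-\tau)$ for $t\ge0$.

Choose $x$ so that $\|\mu\|_{2\tau}^2=S=\kappa W(\tau)$, where $\kappa\ge1$ is a constant fixed below, and take $n\sim a\tau^4S/R$. Then $x\le\kappa C_1$. For large $\tau$, the function $\tilde g$ is a density, $\sup|\tilde g/g-1|\to0$, and (T.1), (T.2) hold. The likelihood ratio has second moment at most $e^{Cx}$, with $C$ independent of $f$.

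Define a real function $\tilde f$ by $\Phi_{\tilde f}=\Phi_{\tilde g}/\Phi_h$. The transform of $\tilde f-f$ is of class $C^2$ and is supported in $J\cup(-J)$. Also $S\ge cW(\tau+2)\ge c\tau^{2\beta}I_2$. Fourier inversion, with two integrations by parts for the weight $y^2$, gives
$$\|\tilde f-f\|_*\le C\sqrt{x/n}\;\tau^\beta(\tau^2I_1+I_3)\le C\,\frac{I_1+\tau^{-2}I_3}{\sqrt{I_2}}\longrightarrow0$$
by (24). Since $\int(\tilde f-f)=0$, we have $\tilde f\in\mathcal D_0$ for large $\tau$. Moreover $\tilde f*h=\tilde g$.

*Comparison of the two losses.* Let $\widetilde{ISE}(b)=\int(f_b-\tilde f)^2$. Expanding the square,
$$\pi n\,\widetilde{ISE}(b)=\pi n\,ISE(b)+S-2\langle Z,k_b\mu\rangle_{2\tau}+2\sqrt n\,\langle(1-k_b)\Phi_g,\mu\rangle_{2\tau}.$$
The last term is at most $2(nS\int_J|\Phi_f|^2)^{1/2}$ in absolute value. This is $o(S)$, because $n=O(\tau^4S)$ and $f\in H^2$. Uniformly on $\mathcal I$,
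$$\langle Z,k_b\mu\rangle_{2\tau}=k(b\tau)\{S+\langle Z-\mu,\mu\rangle_{2\tau}\}+o_Q(S).$$
By (9), $E_Q|\langle Z-\mu,\mu\rangle_{2\tau}|\le C\sqrt{\bar m(\lambda\tau)S}\le CS\sqrt{C_\lambda/\kappa}$.

Combine this with Lemma 4.1, in which we may take $\gamma=C_\lambda/\kappa$. For a large $\kappa$ not depending on $f$, the hypotheses of Lemma 4.2 then hold for $\widetilde G=\pi n\,\widetilde{ISE}/S$ with $Q$-probability at least $3/4$, once $\tau$ is large. On that event $\min_{B_n}\widetilde G$ is bounded by a constant independent of $f$, by evaluation near $b=1/(2\tau)$. After decreasing $\eta$, every $b>0$ therefore satisfies
$$ISE(b)>(1+\eta)\min_{B_n}ISE\qquad\text{or}\qquad\widetilde{ISE}(b)>(1+\eta)\min_{B_n}\widetilde{ISE}.$$

For $b=\tilde b_n$, one of these two inequalities has $Q$-probability at least $3/8$. If it is the second, the selector fails under $\tilde f$ with probability at least $3/8$. If it is the first, Cauchy–Schwarz shows that it fails under $f$ with probability at least $(3/8)^2e^{-C\kappa C_1}$. Fix $p_0>0$ smaller than both numbers. Neither $\eta$ nor $p_0$ depends on $f$, the grid or the selector.

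*A single density.* Let
$$\mathcal U_n=\Big\{f\in\mathcal D:\ P_f\big(ISE(\tilde b_n)>(1+\eta)\min_{B_n}ISE\big)>p_0\Big\},$$
where the loss is computed with respect to $f$. Convergence in $\mathcal D$ implies convergence in $L^1$ and $L^2$. So the law of the sample is continuous in total variation, and $\sqrt{ISE(b)}$ is continuous in $f$, uniformly in $b$ and in the data. By Fatou's lemma, $\mathcal U_n$ is open.

We have shown that, for every $f\in\mathcal D_0$ and arbitrarily large $n$, the set $\mathcal U_n$ contains either $f$ or a density $\tilde f$ arbitrarily close to $f$. Hence $\bigcup_{n\ge N}\mathcal U_n$ is open and dense in $\mathcal D$ for every $N$. By Baire's theorem, some $f\in\mathcal D$ belongs to infinitely many $\mathcal U_n$. This proves Theorem 2.4. ∎
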